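# Sharp Bounds on the Rate of Convergence for Periodic Markovian Queues with Batch Arrivals and Services

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rate of convergence of inhomogeneous continuous-time Markov chains that describe queues with batch arrivals and services, without assuming that the intensities are monotone in the batch size. Consider the infinite-capacity queue with periodic state-independent intensities, mean load below one, and arrival batches satisfying a light-tail condition (bounded or geometric batches, for example). We find the best exponent that the mean intensities alone can guarantee over all periods. It involves only one service intensity, and it can vanish at arbitrarily low load. If there is a single service size, it is the exact decay parameter for every choice of periodic intensities. For bounded batch sizes the exact decay parameter is also found in heavy traffic. We further show that the differential inequalities theorem of Zeifman et al. is false as stated. We replace it by a bound for their four classes of chains, finite or countable, under bounded service sizes, a drift condition and a Doeblin condition near the empty state.

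## 1. Introduction

The subject of this paper is the speed at which an inhomogeneous continuous-time Markov chain approaches its limiting regime. Let $X(t)$, $t\ge0$, be such a chain on $\{0,1,\dots,S\}$, $1\le S\le\infty$. Its intensities $q_{ij}(t)$ are measurable, and the total exit intensities are uniformly bounded. Following Zeifman et al. [1], we distinguish four classes according to which intensities may be non-zero:

- (i) $q_{i,i+1}(t)=\lambda_i(t)$ and $q_{i,i-1}(t)=\mu_i(t)$;
- (ii) $q_{i,i+k}(t)=a_k(t)$, $k\ge1$, and $q_{i,i-1}(t)=\mu_i(t)$;
- (iii) $q_{i,i+1}(t)=\lambda_i(t)$ and $q_{i,i-k}(t)=b_k(t)$, $k\ge1$;
- (iv) $q_{i,i+k}(t)=a_k(t)$ and $q_{i,i-k}(t)=b_k(t)$, $k\ge1$.

One may read $X(t)$ as a queue length. Groups of size $k$ arrive, or are called for service, according to independent Poisson streams with intensities $a_k(t)$ and $b_k(t)$. These are given independently of $S$ and have a bounded sum. A jump that would leave the state space is *suppressed*.

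The most general result of [1], its Theorem 6, rests on differential inequalities. It is stated for finite $S$ and analytic intensities, and its purpose is to avoid monotonicity of $a_k(t)$ and $b_k(t)$ in $k$. That paper also stresses that its bounds for periodic intensities depend only on their mean values, and it proves sharpness for finite homogeneous birth-death processes. We give a counterexample to Theorem 6 of [1] and prove the following results.

- Theorem 1 gives an explicit bound for all four classes, with $S\le\infty$ and without monotonicity or analyticity. It assumes bounded service sizes, a drift condition and a local Doeblin condition.
- Our main result, Theorem 4, determines the optimal bound in terms of mean values. Take class (iv) with $S=\infty$, and fix mean intensities $\bar a_k,\bar b_k$ satisfying the stability and tail conditions of Section 2. Let $g$ be the greatest common divisor of the service sizes. The infimum of the decay parameter over all periodic intensities with these means, the period being arbitrary, equals
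$$
\min\Big\{\max_{z\ge1}\Big[\bar b_g(1-z^{-g})-\sum_k\bar a_k(z^k-1)\Big],\ \min_{0<l<g}\sum_k\bar a_k\Big(1-\cos\frac{2\pi kl}{g}\Big)\Big\}. \tag{1}
$$
For $g=1$ the second term is absent, and (1) is also the best bound valid for all finite $S$.
- In the same countable setting, Corollary 2 gives the exact decay parameter when there is one service size. It does so too when all batch sizes are bounded and the load exceeds an explicit threshold, which depends on the period.

Write the forward Kolmogorov system as $\mathbf p'(t)=A(t)\mathbf p(t)$. Let $U(t,s)$ be its Cauchy operator and $\mathbf e_i$ the unit vectors. Put $\|\mathbf y\|_v=\sum_nv_n|y_n|$, and write $\|\mathbf y\|_z$ when $v_n=z^n$, so that $\|\cdot\|_1$ is the $l_1$-norm. For $T$-periodic intensities, the *decay parameter* $\alpha^*$ is the supremum of those $\alpha\ge0$ for which there are $T$-periodic probability vectors $\boldsymbol\pi(t)$ with
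$$
\|U(t,0)\mathbf e_i-\boldsymbol\pi(t)\|_1=O(e^{-\alpha t})\quad\text{for every } i.
$$
As in [1], an upper bound means an upper bound on the distance, and hence a lower estimate of $\alpha^*$.

Under monotonicity, the logarithmic norm gives bounds for all four classes [2, 3], and these can be made sharp for finite homogeneous chains [4]. Differential inequalities were carried over to countable non-monotone chains in [5, 6], which are the closest earlier works. For constant intensities, exponents like the first term of (1) are classical; see [7] on relaxation times and [8] on random walks with a boundary. Roots of unity are used in [9] to compute the periodic regime of Erlang queues. The proof of Theorem 1 adapts the drift and minorization method. The idea that a drift exponent can pass to the convergence rate without loss is due to [10, 11]; see also [12] for dominated chains and [13] for inhomogeneous ones. We know of no earlier version of Theorem 4, or of Corollary 2 for non-monotone periodic chains.

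Section 2 introduces the exponents. Upper bounds are proved in Sections 3 and 4, and matching lower bounds in Sections 5 and 6. Section 7 contains concluding remarks.

## 2. Explicit forms of the exponents

### 2.1. Exponents for $X(t)$ belonging to class (iv)

For $z\ge1$ and an integer $g\ge1$ put
$$
\varphi(t,z)=\sum_kb_k(t)(1-z^{-k})-\sum_ka_k(t)(z^k-1),
$$
$$
\varphi_g(t,z)=b_g(t)(1-z^{-g})-\sum_ka_k(t)(z^k-1).
$$
A bar denotes the mean over one period. Summable non-negative sequences $(\bar a_k),(\bar b_k)$ are called *admissible* if:

- the series $\sum_k\bar a_kz^k$ has radius of convergence $z_\infty\in(1,\infty]$ and tends to infinity as $z\uparrow z_\infty$;
- $\lambda:=\sum_kk\bar a_k<\mu:=\sum_kk\bar b_k\le\infty$.

For admissible means let $K=\{k:\bar b_k>0\}$, $g=\gcd K$, and
$$
\beta=\max_{z\ge1}\bar\varphi(z),\qquad \beta_g=\max_{z\ge1}\bar\varphi_g(z),\qquad
\gamma=\min_{0<l<g}\sum_k\bar a_k\Big(1-\cos\frac{2\pi kl}g\Big),
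$$
with $\gamma=\infty$ if $g=1$. Thus (1) is $\min(\beta_g,\gamma)$.

Both $\bar\varphi$ and $\bar\varphi_g$ are concave in $\log z$, vanish at $1$, and tend to $-\infty$ at $z_\infty$. Hence the maxima are attained, $\beta>0$, and $\beta_g>0$ exactly when $g\bar b_g>\lambda$. Also, $\gamma>0$ exactly when the arrival and service sizes with positive mean intensity together have greatest common divisor $1$.

We shall use the following observation. Suppose that $\|U(T,0)\mathbf e_0\|_z<\infty$ and that, for some $\alpha>0$, we have $\|U(t,0)\mathbf y\|_z\le Ce^{-\alpha t}\|\mathbf y\|_z$ for all $\mathbf y$ with zero sum. Taking $\mathbf y=U(T,0)\mathbf e_0-\mathbf e_0$ shows that $U(nT,0)\mathbf e_0$ converges in this norm to a fixed point $\boldsymbol\pi$ of $U(T,0)$. Taking $\mathbf y=\mathbf e_i-\boldsymbol\pi$ then gives $\alpha^*\ge\alpha$.

### 2.2. The walk without boundary

Let $c_k\ge0$, with finitely many non-zero. Let $Z_t$ be the compound Poisson process with jumps $+k$ of intensity $\bar a_k$ and jumps $-k$ of intensity $c_k$. Then
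$$
\mathbb Ez^{Z_t}=e^{t\psi(z)},\qquad \psi(z)=\sum_k\bar a_k(z^k-1)-\sum_kc_k(1-z^{-k}).
$$
Assume that the jump sizes have greatest common divisor $1$, and that $\psi'(z)=0$ at some $z\in[1,z_\infty)$. The law $z^ne^{-t\psi(z)}\Pr\{Z_t=n\}$ then has mean zero, finite variance and span $1$. The local limit theorem [14, §49] gives
$$
\Pr\{Z_t=n\}=z^{-n}e^{t\psi(z)}\,t^{-1/2}\big(\kappa+o(1)\big) \tag{2}
$$
as $t\to\infty$ through the multiples of a fixed number. Here $\kappa>0$ does not depend on $n$. The term $o(1)$ tends to zero for each $n$ and is bounded uniformly in $n$.

## 3. Upper bounds using coupling

We first explain why the method of differential inequalities needs a replacement. Theorem 6 of [1] concerns an arbitrary finite system $\mathbf x'=B(t)\mathbf x$ with analytic coefficients. For every sign pattern of $\mathbf x$ one chooses a diagonal matrix $D$ with these signs such that all column sums of $DB(t)D^{-1}$ are at most $-\alpha(t)$. The asserted conclusion is $\|\mathbf x(t)\|_1\le Ce^{-\int_0^t\alpha}\|\mathbf x(0)\|_1$. However, a constant factor can be lost at every change of sign.

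Indeed, consider
$$
x_1'=-\tfrac14x_1-x_3,\qquad x_2'=-\tfrac14x_2+x_1,\qquad x_3'=-\tfrac14x_3+x_2 .
$$
The non-zero off-diagonal entries of $DBD^{-1}$ are $d_2/d_1$, $d_3/d_2$ and $-d_1/d_3$, one in each column. Their product is $-1$, so for any signs one of them is negative. Choose the $|d_i|$ so that the other two have modulus $1/8$. All column sums are then at most $-1/8$. Yet $B$ has the eigenvalue $-1/4+e^{\mathrm i\pi/3}$, whose real part is positive.

The conclusion also fails for the chain to which it is applied in [1, Section 5]. With $a_1=b_S=1$ and no other jumps, the exponent $1-\varepsilon$ is obtained there for every $\varepsilon\in(0,1)$. This chain is a Poisson process modulo $S+1$. Its decay parameter is $1-\cos\frac{2\pi}{S+1}$, which tends to zero as $S$ grows.

Now let $X(t)$ belong to any of the classes (i)–(iv). Let $a_{n,k}(t)$ be the intensity with which a group of $k$ arrives in state $n$, whether or not it is admitted. For weights $1=v_0\le v_1\le\dots$, with $v_n=v_S$ for $n>S$, put
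$$
\alpha_n(t)=\sum_{k=1}^nq_{n,n-k}(t)\Big(1-\frac{v_{n-k}}{v_n}\Big)-\sum_{k\ge1}a_{n,k}(t)\Big(\frac{v_{n+k}}{v_n}-1\Big).
$$

**Theorem 1.** *Let $S\le\infty$, and let no downward jump exceed $R$. Let $\alpha(t)$ and $\eta(t)\ge\max(\alpha(t),0)$ be locally integrable, with $\alpha_n\ge\alpha$ for all states $n\ge2R$ and $\alpha_n\ge-\eta$ for all states $n$. Suppose that there are $\tau,\delta,H>0$ such that, for all $s\ge0$ and all states $i,j<2R$,*
$$
\|U(s+\tau,s)(\mathbf e_i-\mathbf e_j)\|_1\le2(1-\delta),\qquad \int_s^{s+\tau}\eta\le H,\qquad \log v_{2R}\le H .
$$
*Put $\theta=\min\{1,\delta/(6H)\}$ and $w_n=v_n^\theta$. Then for every $\mathbf y$ with zero sum and all $t\ge s\ge0$,*
$$
\|U(t,s)\mathbf y\|_w\le3\,e^{-\theta\int_s^t\alpha}\,\|\mathbf y\|_w .
$$

**Proof.** Since $x^\theta-1\le\theta(x-1)$ for $x>0$, the hypotheses also hold for $w,\theta\alpha,\theta\eta,\theta H$. We may therefore assume that $\theta=1$ and $H\le\delta/6\le1/6$. The inequality $\alpha_n\ge-\eta$ gives
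$$
\|U(u,s)\mathbf e_i\|_v\le e^Hv_i,\qquad s\le u\le s+\tau. \tag{3}
$$
Fix $t$. As $\mathbf y=\sum_ny_n(\mathbf e_n-\mathbf e_0)$, it suffices to prove
$$
\|U(t,s)(\mathbf e_i-\mathbf e_j)\|_v\le3\,v_{\max(i,j)}\,e^{-\int_s^t\alpha}. \tag{4}
$$
For $s\ge t-\tau$ this follows from (3), because $2e^{2H}<3$. Suppose that (4) holds for all starting times in $[s_1,t]$, where $s_1\le t-\tau$. We extend it to $s\in[s_1-\tau,s_1)$, $s\ge0$.

First let $i,j<2R$. Take a maximal coupling $(Y,Y')$ of the two distributions at time $s+\tau$. By (3),
$$
\mathbb E\big[v_{\max(Y,Y')};\,Y\ne Y'\big]\le\Pr\{Y\ne Y'\}+\mathbb E(v_Y-1)+\mathbb E(v_{Y'}-1)\le1-\delta+2(e^{2H}-1).
$$
Since $e^{2H}-1\le2.4H$ and $\delta\ge6H$, this is at most $1-H\le e^{-\int_s^{s+\tau}\alpha}$. Applying (4) from time $s+\tau$ gives (4) from time $s$.

Now let $i\ne j$ and $\max(i,j)\ge2R$. Run two copies $X,X'$ from $i,j$, using common streams for the state-independent jumps and independent streams for the state-dependent unit jumps. Let $\sigma$ be the first time at which they meet or are both below $2R$, or $t$ if this is earlier.

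Before $\sigma$, denote the positions by $x<n$, so that $n\ge2R$. The maximum changes as follows.

- A unit jump of the lower copy leaves it unchanged.
- A unit jump of the upper copy makes it $n\pm1$.
- A common arrival of size $k$ makes it at most $\min(n+k,S)$.
- A common service of size $k$ makes it exactly $n-k$, since either both copies move or $x<k\le R\le n-k$.

Hence $v_{\max(X(u),X'(u))}e^{\int_s^u\alpha}$, stopped at $\sigma$, is a non-negative supermartingale. By the strong Markov property,
$$
U(t,s)(\mathbf e_i-\mathbf e_j)=\mathbb E\,U(t,\sigma)(\mathbf e_{X(\sigma)}-\mathbf e_{X'(\sigma)}).
$$
At time $\sigma$, inequality (4) is already known in each of the three possible cases. Taking expectations completes the induction. ∎

The function $\alpha(t)$ may change sign, so periods of overload are allowed. For periodic chains of class (iv) the hypotheses can be checked once and for all.

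**Corollary 1.** *Let $X(t)$ be a $T$-periodic chain of class (iv) with admissible means, $\gamma>0$, all batch sizes at most $R$, and $5R^2\le S\le\infty$. Let $\varepsilon$ be the least positive number among $1,T\bar a_k,T\bar b_k$, and put*
$$
\Lambda=T\sum_k(\bar a_k+\bar b_k),\qquad \delta=\frac{e^{-2\Lambda}\varepsilon^{3R}}{(3R)!},\qquad z_0=\Big(1+\frac{\delta}{12(1+\Lambda)}\Big)^{1/R}.
$$
*For $1<z\le z_0$, the $\|\cdot\|_z$-norm of $U(t,s)$ on vectors with zero sum is at most $3e^{-\int_s^t\varphi(u,z)du}$. If $S=\infty$, it is at least $e^{-\int_s^t\varphi(u,z)du}$. Moreover $\alpha^*>0$, and $\alpha^*\ge\beta$ whenever $\lambda/\mu\ge z_0^{-2}$.*

**Proof.** The available jumps have both signs and greatest common divisor $1$, so they generate $\mathbb Z$ as a semigroup. For $0\le i<2R$ take a shortest list of jumps with sum $-i$. Starting from $i$, order them by taking a negative jump at positive positions and a positive jump at negative positions. The positions lie in $(-R,2R)$ and are distinct by minimality. So the list has at most $3R$ terms.

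With probability at least $\delta$, the only events in $[s,s+T]$ are the arrivals of this list, and the only events in $[s+T,s+2T]$ are its services. In that case no jump is suppressed and $X(s+2T)=0$. Theorem 1 therefore applies with $\theta=1$ and
$$
v_n=z^{\min(n,S)},\quad \tau=2T,\quad H=\delta/6,\quad \alpha(t)=\varphi(t,z),\quad \eta(t)=(z^R-1)\sum_k\big(a_k(t)+b_k(t)\big).
$$

For $S=\infty$ suppression can only increase the state, so $\|U(t,s)\mathbf e_n\|_z\ge z^ne^{-\int_s^t\varphi(u,z)du}$. The lower bound follows by taking $\mathbf y=\mathbf e_n-\mathbf e_0$ and letting $n\to\infty$.

Finally, $\bar\varphi(z)>0$ for $z$ slightly above $1$. At the maximizer of $\bar\varphi$ we have $\lambda z\le\sum k\bar a_kz^k=\sum k\bar b_kz^{-k}\le\mu/z$. Thus the maximizer is at most $z_0$ when $\lambda/\mu\ge z_0^{-2}$. ∎

## 4. Upper bounds using residue classes

The next bound needs neither a Doeblin condition nor bounded batches. Define the projection $\Pi_g$ by $\Pi_g\mathbf e_n=\mathbf e_{n\bmod g}$, and put
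$$
\Gamma(t,s)=\sum_{l=1}^{g-1}\exp\Big(-\int_s^t\sum_ka_k(u)\Big(1-\cos\frac{2\pi kl}g\Big)du\Big),\qquad
\Phi(t,s)=e^{-\int_s^t\varphi_g(u,z)du}.
$$

**Theorem 2.** *Let $X(t)$ belong to class (iv) with $S=\infty$, and let $g\ge1$ be any integer dividing all service sizes. Let $z\ge1$ be such that $\hat a(t)=\sum_ka_k(t)z^k$ is locally integrable. Then*
$$
\|U(t,s)(I-\Pi_g)\|_z\le2\Phi(t,s), \tag{5}
$$
*and for every $\mathbf y$ with zero sum,*
$$
\|U(t,s)\mathbf y\|_z\le2\Phi(t,s)\|\mathbf y\|_z+z^{g-1}\Big(\Gamma(t,s)+2\int_s^t\Phi(t,u)\hat a(u)\Gamma(u,s)\,du\Big)\|\mathbf y\|_1. \tag{6}
$$
*For periodic intensities with admissible means and $g=\gcd K$, it follows that $\alpha^*\ge\min(\beta_g,\gamma)$. If $g=1$, all these assertions also hold for finite $S$.*

**Proof.** Drive two copies, started at $n$ and $n\bmod g$, by the same streams. They remain congruent modulo $g$, and once they meet they stay together. While they differ, their maximum behaves as follows: an arrival of size $k$ raises it by at most $k$, a service of size $g$ lowers it by $g$, and no other service raises it. For $g=1$ this is true for finite $S$ as well.

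So if the copies differ at time $t$, both are at most $n+Y-gN$. Here $Y$ is the number of arriving customers and $N$ is the number of calls for service of size $g$ in $[s,t]$. Consequently
$$
\|U(t,s)(\mathbf e_n-\mathbf e_{n\bmod g})\|_z\le2z^n\,\mathbb Ez^{Y-gN}=2z^n\Phi(t,s).
$$
This proves (5), and also (6) when $g=1$.

Let $g>1$ and $\mathbf r(t)=\Pi_gU(t,s)\mathbf y$. The residue $X(t)\bmod g$ is a random walk on $\mathbb Z_g$ driven by the arrivals alone, so $\Pi_gA(t)=\Pi_gA(t)\Pi_g$. If $\omega^g=1$, then
$$
\sum_j\omega^jr_j(t)=\exp\Big(\int_s^t\sum_ka_k(u)(\omega^k-1)\,du\Big)\sum_n\omega^ny_n .
$$
This vanishes for $\omega=1$, and Fourier inversion gives $\|\mathbf r(t)\|_1\le\Gamma(t,s)\|\mathbf y\|_1$.

The vector $\mathbf x(t)=U(t,s)\mathbf y-\mathbf r(t)$ satisfies $\mathbf x'=A\mathbf x+(I-\Pi_g)A\mathbf r$. No service is possible below $g$. Hence $(I-\Pi_g)A\mathbf r=(I-\Pi_g)\mathbf f$, where
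$$
\mathbf f=\sum_{j<g}r_j\sum_ka_k\mathbf e_{j+k},\qquad \|\mathbf f\|_z\le z^{g-1}\hat a\,\|\mathbf r\|_1 .
$$
Variation of constants gives
$$
\mathbf x(t)=U(t,s)(I-\Pi_g)\mathbf y+\int_s^tU(t,u)(I-\Pi_g)\mathbf f(u)\,du,
$$
and (6) follows from (5).

In the periodic case let $z$ maximize $\bar\varphi_g$. For $s=0$ the right-hand side of (6) is then at most $C(1+t)e^{-\min(\beta_g,\gamma)t}\|\mathbf y\|_z$. ∎

The exponent $\beta_g$ ignores all services except those of size $g$. Section 6 shows that no bound in terms of mean values alone can do better.

## 5. Lower bounds using taboo probabilities

**Theorem 3.** *Fix periodic intensities of class (iv) with admissible means. If $S=\infty$, then $\alpha^*\le\gamma$. If $K$ is finite, then also $\alpha^*\le\beta$ for $S=\infty$, and the decay parameters of the finite chains satisfy $\limsup_{S\to\infty}\alpha^*\le\beta$.*

**Proof.** Let $S=\infty$ and $g>1$. Take $\omega=e^{2\pi\mathrm il/g}$, where $l$ attains the minimum defining $\gamma$. The Fourier identity in the previous proof gives
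$$
\|U(nT,0)(\mathbf e_1-\mathbf e_0)\|_1\ge|\omega-1|e^{-\gamma nT},
$$
so $\alpha^*\le\gamma$. If $\gamma=0$, all jumps have a common divisor greater than $1$, and $\alpha^*=0$ for every $S$. We may thus assume that $\gamma>0$ and $R=\max K<\infty$.

Let $z>1$ maximize $\bar\varphi$, put $\varrho=e^{-\beta T}<1$, and take $Z_t$ with $c_k=\bar b_k$. By (2),
$$
\Pr\{Z_{nT}=0\}^{1/n}\to\varrho. \tag{7}
$$
Let $P$ be the transition matrix over $[0,T]$. For $S=\infty$, let $P_N$ be its restriction to the states $i\ge N$, and put $G^N_j(\zeta)=\sum_n\zeta^n(P_N^n)_{jj}$.

*Step 1: for large $N$, these series converge at $\zeta=1/\varrho$.* Start the chain at $i$. If no service is suppressed in $[0,T]$, then $X(T)$ is the position of the walk without boundary. Otherwise $X(T)\le R+Y$, where $Y$ is the number of arriving customers. Suppression requires the total size of the calls for service to exceed $i$, and $\mathbb Ez^Y<\infty$. Therefore $h_i=z^i-1$ satisfies
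$$
(Ph)_i\le\varrho z^i-1+o(1)=\varrho h_i-(1-\varrho)+o(1),\qquad i\to\infty.
$$
Fix $N$ with $P_Nh\le\varrho h-\frac{1-\varrho}2\mathbf 1$ on the states $i\ge N$. Iteration gives $\frac{1-\varrho}2\sum_n\varrho^{-n-1}P_N^n\mathbf 1\le h$, as required.

*Step 2: for large $j$, the radius of convergence is at most $1/\varrho$.* For fixed $n$ and $d$ we have $(P_N^n)_{j,j+d}\to\Pr\{Z_{nT}=d\}$ as $j\to\infty$. The limit is positive for $n=1$, $d=\pm1$. So all large states communicate under $P_N$, and their series $G_j^N$ have a common radius $\zeta_1$. Supermultiplicativity gives $(P_N^n)_{jj}\le\zeta_1^{-n}$. Let $j\to\infty$ and apply (7) to get $\zeta_1\le1/\varrho$.

*Step 3: the bound for $S=\infty$.* Suppose that $\alpha^*>\beta$. Then all entries of $G(\zeta)=\sum_n\zeta^nP^n$ extend meromorphically to one disc of radius greater than $1/\varrho$. Split $G$ into blocks according to $i<N$ and $i\ge N$. For small $|\zeta|$, block inversion gives
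$$
(I-\zeta P_N)^{-1}=G_{22}-G_{21}G_{11}^{-1}G_{12}.
$$
The block $G_{11}$ is finite and $G_{11}(0)=I$, so $G_j^N$ is meromorphic in the same disc. By Step 1 it is bounded on $|\zeta|<1/\varrho$, and hence has no pole on the closure of that disc. Its radius of convergence thus exceeds $1/\varrho$, contrary to Step 2.

*Step 4: finite $S$.* Apart from one eigenvalue equal to $1$, the eigenvalues of $P$ have modulus at most $e^{-\alpha^*T}$. Hence $\operatorname{tr}P^n\le1+Se^{-\alpha^*nT}$. On the other hand, $(P^n)_{jj}\to\Pr\{Z_{nT}=0\}$ as $\min(j,S-j)\to\infty$, so $S^{-1}\operatorname{tr}P^n$ has the same limit. Let $S\to\infty$ and then apply (7). ∎

Combining Theorem 3 with Theorem 2 and Corollary 1 yields exact rates.

**Corollary 2.** *Let $X(t)$ be a periodic chain of class (iv) with admissible means.*

1. *If $S=\infty$ and all service groups have the same size $g$, then $\alpha^*=\min(\beta_g,\gamma)$.*
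2. *Under the assumptions of Corollary 1, if $\lambda/\mu\ge z_0^{-2}$, then $\alpha^*=\beta$ for $S=\infty$, and $\alpha^*\to\beta$ as $S\to\infty$.*

The number $z_0$ stays away from $1$ when the period is fixed and the arrival intensities are scaled up to the critical load. So part 2 covers all sufficiently heavy stable traffic.

**Example 1.** Let customers arrive singly and be served in pairs, with $S=\infty$. This model closes Section 5 of [1] and is studied in [5, 6]. For arbitrary periodic intensities with $0<\bar a_1<2\bar b_2$, Corollary 2 gives
$$
\alpha^*=\min\Big\{2\bar a_1,\ \bar a_1+\bar b_2-3\big(\bar a_1^2\bar b_2/4\big)^{1/3}\Big\}.
$$
For constant intensities, [6, Remark 2] reports the exponent $\min\{(\sqrt{b_2}-\sqrt{a_1})^2,\ a_1(1-\sqrt{a_1/b_2})\}$, and only for $a_1<b_2$. At $a_1=1$, $b_2=4$ that exponent is $1/2$, whereas $\alpha^*=2$.

## 6. Lower bounds using the monodromy operator

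**Theorem 4.** *Fix admissible means. The infimum of $\alpha^*$ over all periodic chains of class (iv) with $S=\infty$ and these means, the period being arbitrary, equals $\min(\beta_g,\gamma)$. If $g=1$, the corresponding infimum for a given finite $S$ is at least $\beta_1$ and tends to $\beta_1$ as $S\to\infty$.*

The construction uses two service sizes, $k$ and $m$, in turn. Whether the first exhausts the queue depends on the initial state. The second preserves this information in the residue modulo $m$.

**Proof.** Theorem 2 shows that the infima are not smaller than claimed. If $K=\{g\}$ or $\gamma=0$, Theorem 3 completes the proof. Assume now that $K\ne\{g\}$ and $\gamma>0$. Since $\alpha^*\le\gamma$, it suffices to construct, for large integers $T$, $T$-periodic intensities with the given means and
$$
\alpha^*\le\beta_g+\frac{\log T}{2T}+O(1/T). \tag{8}
$$
When $g=1$ we also obtain (8) for all finite $S\ge S(T)$.

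*Step 1: the intensities.* If $g\in K$, put $k=g$ and $m=\min(K\setminus\{g\})$. Otherwise put $m=\min K$ and choose $k\in K$ not divisible by $m$. In both situations $g\mid m$ and $m\nmid k$.

Choose $R\ge k$ such that $\sum_{j\le R}j\bar b_j>\lambda$ and $\gcd(K\cap[1,R])=g$. Put $c_g=\bar b_g$, $c_j=\vartheta\bar b_j$ for $g<j\le R$, and $c_j=0$ otherwise. The number $\vartheta$ is chosen as follows.

- Case 1: $g\bar b_g>\lambda$. Take $\vartheta=0$. Here $k=g$ and $\beta_g>0$.
- Case 2: $g\bar b_g\le\lambda$. Take $\vartheta\in[0,1)$ with $\sum_jjc_j=\lambda$. Here $\beta_g=0$.

In each case $c_k>0$, $c_m<\bar b_m$, $c_j=\bar b_j$ for $j<m$, and $\gcd\{j:c_j>0\}=g$. Divide the period into five equal intervals, with the following non-zero intensities.

| Interval | Intensities |
|---|---|
| 1 | $a_j=5\bar a_j$ for all $j$ |
| 2 | $b_j=5c_j$ for $j\ne k$ |
| 3 | $b_k=5c_k$ |
| 4 | $b_m=5(\bar b_m-c_m)$ |
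| 5 | $b_j=5(\bar b_j-c_j)$ for $j>m$ |

These have the prescribed means. The sum of all jumps in the first three intervals, including suppressed ones, is distributed as $Z_T$ of Section 2.2, and we denote it so. Its jump sizes have greatest common divisor $1$, because $\gamma>0$.

*Step 2: reduction to finite rank.* Let $V=U(3T/5,0)$, and let $U_4,U_5$ be the Cauchy operators of the last two intervals. States below $m$ do not move in those intervals, so
$$
M:=U(T,0)=F+W,\qquad F=\Pi_mV,\qquad W=U_5U_4(I-\Pi_m)V .
$$
We consider these operators on $\mathcal N=\ker\Pi_g$, a subspace of the complex sequence space with norm $\|\cdot\|_z$. It is invariant because $\Pi_gA=\Pi_gA\Pi_g$ and $\Pi_g\Pi_m=\Pi_g$. The operators $\Pi_m$ and $U_5$ have norm at most $1$. Applying (5) on the fourth interval, with $m$ in place of $g$, gives
$$
\|U_4(I-\Pi_m)\|_z\le2e^{-T\xi(z)},\qquad \xi(z)=(\bar b_m-c_m)(1-z^{-m}).
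$$
This holds for finite $S$ too, since that interval has no arrivals.

In Case 1 let $z>1$ maximize $\bar\varphi_g$. By (5), the norm of $V$ on $\mathcal N$ is at most $2e^{-\beta_gT}$.

In Case 2 we have $\psi(1)=\psi'(1)=0$, so we can fix $z>1$ with $\psi(z)<\xi(z)$. If the chain starts at $x$, then $X(3T/5)\le\max(x+Z_T,R)$, because after a suppressed service the state is below $R$ and no arrivals follow. Hence $\|V\|_z\le e^{T\psi(z)}+z^R$. Also $\|F\|_z\le z^m$.

In both cases there are constants $C,\varepsilon_0>0$, independent of $T$ and $S$, such that on $\mathcal N$
$$
\operatorname{rank}F\le m,\qquad \|F\|\le Ce^{-\beta_gT},\qquad \|W\|\le Ce^{-(\beta_g+\varepsilon_0)T}. \tag{9}
$$

*Step 3: the trace.* We claim that, for some $\varepsilon_1>0$ and all large $T$,
$$
\operatorname{tr}F|_{\mathcal N}\ge\varepsilon_1T^{-1/2}e^{-\beta_gT}. \tag{10}
$$
The range of $F$ lies in the span of $\mathbf e_0,\dots,\mathbf e_{m-1}$. On the quotient by $\mathcal N$, the operator $F$ acts as the walk modulo $g$. Therefore
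$$
\operatorname{tr}F|_{\mathcal N}=\sum_{x=0}^{m-1}\Pr\{X(3T/5)\equiv x\ (\mathrm{mod}\ m)\mid X(0)=x\}-g\Pr\{Z_T\in g\mathbb Z\}. \tag{11}
$$
For $g=1$ and fixed $T$, this expression converges as $S\to\infty$ to its value for $S=\infty$. So it is enough to treat $S=\infty$.

Put $h(n)=n$ for $n\ge0$, and $h(n)=n\bmod k\in\{0,\dots,k-1\}$ for $n<0$. Unless a service is suppressed in the second interval, $X(3T/5)=h(x+Z_T)$.

In Case 1 the second interval contains no events, and (11) equals
$$
\sum_{n\in\mathbb Z}\Big(\Pr\{Z_T=n-(h(n)\bmod m)\}-\Pr\{Z_T=n-(n\bmod g)\}\Big).
$$
The terms with $n<0$ vanish, since $k=g<m$. By (2) and dominated convergence, the remaining sum is
$$
m\sum_{n\ge0}\Pr\{Z_T=mn\}-g\sum_{n\ge0}\Pr\{Z_T=gn\}
=\frac{\kappa e^{-\beta_gT}}{\sqrt T}\Big(\frac m{1-z^{-m}}-\frac g{1-z^{-g}}+o(1)\Big).
$$
The function $x/(1-z^{-x})$ is strictly increasing for $x>0$, so (10) holds.

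In Case 2 the sum of the jumps in the first two intervals has mean $kc_kT$ and variance $O(T)$. By Chebyshev's inequality, suppression in the second interval has probability $O(1/T)$. Fourier inversion gives $g\Pr\{Z_T\in g\mathbb Z\}=1+O(1/T)$, as $\gamma>0$. Put
$$
f_j(x)=\Pr\{h(x+Z_T)\equiv j\ (\mathrm{mod}\ m)\},\qquad 0\le j<m.
$$
Since $\sum_jf_j(0)=1$, expression (11) equals $\sum_j\big(f_j(j)-f_j(0)\big)+O(1/T)$.

Let $p_T$ be the law of $Z_T$, and let $\Delta$ be the first difference. By unimodality, the $l_1$-distance between a Poisson law and its unit shift is twice its largest atom. So shifting $p_T$ by any fixed jump size changes it by $O(T^{-1/2})$ in $l_1$. The number $1$ is an integer combination of jump sizes, whence $\|\Delta p_T\|_1=O(T^{-1/2})$. From $\Delta^2p_T=\Delta p_{T/2}*\Delta p_{T/2}$ we obtain $\Delta^2f_j=O(1/T)$, and hence
$$
f_j(j)-f_j(0)=\frac j{km}\big(f_j(km)-f_j(0)\big)+O(1/T).
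$$

Now $h(n+km)\equiv h(n)\pmod m$ unless $-km\le n<0$. Let $\nu_j$ be the proportion of the numbers $0,\dots,k-1$ that are congruent to $j$ modulo $m$. Applying (2) with $z=1$ to those finitely many $n$ gives
$$
f_j(km)-f_j(0)=\frac{\kappa\,km}{\sqrt T}\Big(\frac1m-\nu_j+o(1)\Big).
$$
With $\ell=k\bmod m\in\{1,\dots,m-1\}$, direct summation yields
$$
\sum_{j=0}^{m-1}j\Big(\frac1m-\nu_j\Big)=\frac{m-1}2-\frac{(k-\ell)(m-1)+\ell(\ell-1)}{2k}=\frac{\ell(m-\ell)}{2k}>0.
$$
This proves (10) in Case 2.

*Step 4: a large spectral value of $M$.* Put $\tilde F=e^{\beta_gT}F$, $\tilde W=e^{\beta_gT}W$ and $\rho=\varepsilon_1T^{-1/2}/m$. By (9) and (10), $\tilde F$ has at most $m$ non-zero eigenvalues, and one of them has modulus at least $\rho$. Choose a circle centred at $0$, with radius in $(\rho/2,\rho)$, at distance at least $\rho/(4m+4)$ from all of them.

The operator $\tilde F$ is annihilated by a monic polynomial $\chi$ of degree at most $m+1$, whose roots are $0$ or eigenvalues of $\tilde F$. Thus $\chi(\zeta)(\zeta-\tilde F)^{-1}$ is a polynomial in $\zeta$ and $\tilde F$ with bounded coefficients. On the circle this gives $\|(\zeta-\tilde F)^{-1}\|=O(T^{(m+1)/2})$.

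Since $\tilde W$ is exponentially small, for large $T$ the circle avoids the spectrum of $\tilde F+u\tilde W$ for all $u\in[0,1]$. The Riesz projection for the exterior of the circle is norm-continuous in $u$. It is non-zero at $u=0$, and therefore also at $u=1$. Hence $M|_{\mathcal N}$ has a spectral point $\zeta_0$ with
$$
|\zeta_0|\ge\tfrac12\rho\,e^{-\beta_gT}>\|W\|. \tag{12}
$$

*Step 5: return to the $l_1$-norm.* For $|\zeta|>\|W\|$ write $\zeta-M=(\zeta-W)\big(I-(\zeta-W)^{-1}F\big)$. As $F$ has finite rank, inverting the second factor reduces to inverting a finite matrix that is holomorphic in $\zeta$ and invertible for large $|\zeta|$. So the resolvent of $M$ is meromorphic in this region, and $\zeta_0$ is a pole.

The vectors $\mathbf y=\mathbf e_i-\mathbf e_{i\bmod g}$ span a dense subspace of $\mathcal N$. For one of them, some coordinate of $(\zeta-M)^{-1}\mathbf y$ must therefore have a pole at $\zeta_0$. For large $|\zeta|$ this coordinate is $\sum_n\zeta^{-n-1}(M^n\mathbf y)_j$. By the definition of $\alpha^*$, the series converges for $|\zeta|>e^{-\alpha^*T}$. Hence $|\zeta_0|\le e^{-\alpha^*T}$, and (12) gives (8). ∎

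Theorem 4 remains true if only analytic intensities are allowed, as in [1]. To see this, replace the periodic indicators of the five intervals by their Fejér means. These are non-negative trigonometric polynomials with the same mean values, and they converge in $L_1$. The operators $U(T,0)$ then converge in norm, so the error can be absorbed into $W$ in (9).

**Example 2.** Let $S=\infty$ and let customers arrive singly, with $\bar a_1=1$.

- If $\bar b_1=4$, the optimal exponent is $1$, however large the other $\bar b_k$ are.
- If $\bar b_1=\bar b_2=1$ and there are no other services, the load is $1/3$ and the averaged chain is monotone. Nevertheless $\beta_1=0$, so periodic chains with these means have arbitrarily small decay parameters.
- If the service sizes are $2$ and $3$, the optimal exponent is zero at every load below one.

In the last two cases each individual periodic chain still has $\alpha^*>0$, by Corollary 1.

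## 7. Conclusion

For countable chains of class (iv) with admissible means, formula (1) is exactly the rate that the mean intensities guarantee. With one service size it is the decay parameter itself. With several sizes, any better bound must use further information, such as the period in Corollary 1. The constants $\theta$ and $z_0$ of Section 3 are explicit but conservative. We have not determined the optimal mean-value bound for a fixed finite $S$ or for state-dependent intensities.

## References

1. A. Zeifman, Y. Satin, A. Kryukova, R. Razumchik, K. Kiseleva, G. Shilova. On three methods for bounding the rate of convergence for some continuous-time Markov chains. *Int. J. Appl. Math. Comput. Sci.* 30 (2020), 251–266. Statements are cited from arXiv:1911.04086.
2. B. Granovsky, A. Zeifman. Nonstationary queues: estimation of the rate of convergence. *Queueing Systems* 46 (2004), 363–388.
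3. A. Zeifman, R. Razumchik, Y. Satin, K. Kiseleva, A. Korotysheva, V. Korolev. Bounds on the rate of convergence for one class of inhomogeneous Markovian queueing models with possible batch arrivals and services. *Int. J. Appl. Math. Comput. Sci.* 28 (2018), 141–154.
4. A. Zeifman, Y. Satin, K. Kiseleva. On obtaining sharp bounds of the rate of convergence for a class of continuous-time Markov chains. arXiv:1905.10507.
5. Y. Satin, A. Zeifman, A. Kryukova. On the rate of convergence and limiting characteristics for a nonstationary queueing model. *Mathematics* 7 (2019), 678.
6. A. Zeifman, Y. Satin, A. Sipin. Bounds on the rate of convergence for $M_t^X/M_t^X/1$ queueing models. arXiv:2105.05703.
7. J. P. C. Blanc, E. A. van Doorn. Relaxation times for queueing systems. In *Mathematics and Computer Science*, CWI Monographs 1, North-Holland, 1986, 139–162.
8. L. Hervé, J. Ledoux. Spectral analysis of Markov kernels and application to the convergence rate of discrete random walks. arXiv:1312.1656.
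9. B. H. Margolius. The periodic steady-state solution for queues with Erlang arrivals and service and time-varying periodic transition rates. arXiv:2107.13244.
10. R. B. Lund, S. P. Meyn, R. L. Tweedie. Computable exponential convergence rates for stochastically ordered Markov processes. *Ann. Appl. Probab.* 6 (1996), 218–237.
11. G. O. Roberts, R. L. Tweedie. Rates of convergence of stochastically monotone and continuous time Markov models. *J. Appl. Probab.* 37 (2000), 359–373.
12. G. O. Roberts, J. S. Rosenthal. Small and pseudo-small sets for Markov chains. *Stochastic Models* 17 (2001), 121–145.
13. R. Douc, E. Moulines, J. S. Rosenthal. Quantitative bounds on convergence of time-inhomogeneous Markov chains. *Ann. Appl. Probab.* 14 (2004), 1643–1665.
14. B. V. Gnedenko, A. N. Kolmogorov. *Limit Distributions for Sums of Independent Random Variables.* Addison-Wesley, 1954.
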